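# Iterated-logarithm minimax rates for explosive PAR(p) time series with irrational period

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the autoregression $X_k=\sum_{j=1}^p a_j(k\omega)X_{k-j}+u_k$, where the $a_j$ are unknown 1-periodic functions of Hölder regularity $s$ and the period $1/\omega$ is irrational. No stability condition is imposed. For almost every $\omega$, and for a class of innovation laws containing Student and logistic laws, the minimax uniform risk over a large Hölder ball has exact order $(\log N/N)^{s/(2s+1)}$, where $N$ is the $(p-1)$-fold iterated logarithm of the sample size. The number of observations needed for a given accuracy is therefore a tower of $p-1$ exponentials. We also find the exact rates near constant coefficients with separated explosive roots, for Gaussian innovation and, when all roots are explosive, for dependent innovation without any mixing condition.

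**M.S.C. 2020:** 62M10, 62G05, 62C20.

## 1 Introduction

The period of a physical phenomenon need not be commensurate with the sampling step. Sampling then turns a periodic structure into an almost periodic one, a common situation in signal processing (Gardner et al. 2006). The corresponding periodic autoregressive (PAR) model has coefficients $a_j(k\omega)$ with $\omega$ irrational. See Hurd et al. (2002) for the structure of models of order one.

When the coefficients are constant or have an integer period, instability is usually no obstacle to estimation. Least squares is strongly consistent for a scalar AR($p$) model whatever its roots (Lai and Wei 1983). For vector models its error is at most $n^{-1/2}$ up to logarithms (Sarkar and Rakhlin 2019), unless an explosive root has several eigenvectors (Nielsen 2008; Phillips and Magdalinos 2013). For PAR(1) models the rate is $n^{1/2}$ in the stable case (Basawa and Lund 2001), and Dehay (2015) proved that it is exponential in the explosive case, even with strongly mixing innovation. See Anderson (1959) and Blumensaat (2026) for a constant coefficient. Dehay closes his paper by asking about more general PAR models.

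With an irrational period no phase is visited twice, and the problem becomes nonparametric. The works on nonparametric time-varying autoregression that we know assume stability and obtain the usual regression rates (Dahlhaus et al. 1999; Moulines et al. 2005; Bardet and Doukhan 2018).

Here we determine the minimax rate without stability, for every order $p$ and every regularity $s$ (Theorem 1). For $p=1$ it is the classical rate of Stone (1982). Each further lag replaces the sample size by its logarithm. This loss occurs in arbitrarily small neighbourhoods of ordinary AR($p$) models (Theorem 2).

Informally, the mechanism is the following. From $n$ observations the fastest explosive factor can be learned only to a precision polynomial in $1/n$. Since the path grows exponentially, this factor can be filtered out only from the first $O(\log n)$ observations. All the slower dynamics must be learned from these, and the argument repeats for the next factor. The harder task is to show that nothing worse happens anywhere in a Hölder ball, where in general no factorization exists.

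Section 2 sets out the model and the assumptions, and Section 3 describes the explosive factors. The main theorem is in Section 4, and the local rates are in Section 5. All proofs are collected in the Appendix.

## 2 Background: PAR(p) time series with irrational period

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\theta_k=k\omega\in\mathbb T$, where $\omega$ is known. All sequences vanish for $k\le0$. For a sequence $x$ and a function $a:\mathbb T\to\mathbb R^p$, put
$$\mathbf x_k=(x_{k-1},\dots,x_{k-p}),\qquad (L_ax)_k=x_k-a(\theta_k)\cdot\mathbf x_k .$$
The same notation is used for other orders. We observe $X_1,\dots,X_n$, where
$$(L_aX)_k=u_k,\qquad k\ge1. \tag{1}$$

Write $s=\ell+\alpha$ with $\ell\ge0$ an integer and $0<\alpha\le1$. The norm $\|a\|_s$ is the sum of the uniform norms of $a,\dots,a^{(\ell)}$ and of the $\alpha$-Hölder constant of $a^{(\ell)}$. Let $\mathcal H(R)=\{a:\|a\|_s\le R\}$. The minimax risk over a set $\mathcal A$ is
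$$\mathcal R_n(\mathcal A)=\inf_{\hat a}\sup_{a\in\mathcal A}\mathrm E_a\|\hat a-a\|_\infty .$$
We write $\log^{(m)}$ for the $m$-fold iterated logarithm, with $\log^{(0)}n=n$, and
$$\psi(N)=\Big(\frac{\log N}{N}\Big)^{\frac s{2s+1}},\qquad h(N)=\Big\lceil\Big(\frac N{\log N}\Big)^{\frac1{2s+1}}\Big\rceil^{-1}.$$
Thus $h(N)^s\asymp\psi(N)$ and $Nh(N)\asymp h(N)^{-2s}\log N$. The positive constants $c,C$ may change from line to line, and depend neither on $n$ nor on $a$ within the class considered. The sample size is always taken large enough.

Throughout, the frequency satisfies the following Diophantine condition.

**(D)** *For every $\eta>0$, $\inf_{q\ge1}q^{1+\eta}\operatorname{dist}(q\omega,\mathbb Z)>0$.*

It holds for almost every $\omega$, and for every algebraic irrational by Roth's theorem. It implies that $\theta_1,\dots,\theta_N$ are $N^{-2}$-separated for large $N$. It also implies that, for every $\eta>0$,
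$$\sup_{I\text{ arc}}\big|\#\{k\le N:\theta_k\in I\}-N|I|\big|=O(N^\eta) \tag{2}$$
(Kuipers and Niederreiter 1974, Chapter 2, Theorem 3.2).

We use three conditions on the innovation.

**(F)** *The $u_k$ are i.i.d., centered and square integrable, with density $e^{-V}$, where $V$ is real analytic and Lipschitz on $\mathbb R$.*

**(G)** *The $u_k$ are i.i.d. standard Gaussian.*

**(U)** *$\sup_k\mathrm E|u_k|<\infty$, and the conditional law of $u_1$ given $(u_k)_{k\ge2}$ has a density bounded by a constant.*

Condition (F) covers the logistic law and the Student laws with more than two degrees of freedom. Both (F) and (G) imply (U), which requires neither stationarity nor mixing.

Under (U), $\mathrm E|X_k|$ grows at most exponentially. Hence there is $A=A(R)$ such that, on $\mathcal H(R)$,
$$\mathrm P\Big[\max_{k\le N}(1+|X_k|)>e^{AN}\Big]\le Ce^{-N}. \tag{3}$$

## 3 Explosive behaviour of the model

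A constant vector $a^\circ\in\mathbb R^p$ is *of type $m$*, $0\le m\le p$, if the roots of $z^p-\sum_ja_j^\circ z^{p-j}$ can be numbered so that
$$|\rho_1|>\dots>|\rho_m|>1>|\rho_j|\qquad(j>m).$$
The explosive roots are then real. Let $g^\circ\in\mathbb R^{p-m}$ be the coefficient vector with roots $\rho_{m+1},\dots,\rho_p$, and let $\mathcal B(\varepsilon)=\{a:\|a-a^\circ\|_s\le\varepsilon\}$.

**Proposition 1.** *Let $a^\circ$ be of type $m$. The relation*
$$L_a=L_gL_{\lambda_m}\cdots L_{\lambda_1}, \tag{4}$$
*with scalar functions $\lambda_i$, defines a diffeomorphism for the norm $\|\cdot\|_s$ between a neighbourhood of $(g^\circ,\rho_m,\dots,\rho_1)$ and a neighbourhood of $a^\circ$. When $m=p$, the factor $L_g$ is absent.*

*Put $Y^{(0)}=X$ and $Y^{(i)}=L_{\lambda_i}Y^{(i-1)}$. Under (U) there are numbers $1<\mu_i<\nu_i<|\rho_i|$ such that, for small $\varepsilon$, all $a\in\mathcal B(\varepsilon)$, $1\le i\le m$ and $k\ge1$,*
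$$\mathrm P\big[|Y_k^{(i)}|>\mu_i^k\big]+\mathrm P\big[|Y_k^{(i-1)}|<\nu_i^k\big]\le Ce^{-ck}. \tag{5}$$

**Remarks**

1) Factorization (4) is a form of the classical persistence of exponential dichotomies (Coppel 1978). We give a short direct proof.

2) Each $Y^{(i-1)}$ is an explosive PAR(1) series whose innovation $Y^{(i)}$ is dependent, and even explosive when $i<m$. Order one with dependent innovation, the setting of Dehay (2015), is thus the building block for higher orders.

## 4 Estimation of the coefficients without stability

Let $R_p$ be the norm of the coefficient vector whose roots are $p,p-1,\dots,2$ and $0$. In particular $R_1=0$.

**Theorem 1.** *Assume (D) and (F). For every $p\ge1$, $s>0$ and $R>R_p$,*
$$\mathcal R_n(\mathcal H(R))\asymp\left(\frac{\log^{(p)}n}{\log^{(p-1)}n}\right)^{\frac s{2s+1}}.$$
*The upper bound holds for every $R>0$. The lower bound also holds under (G).*

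Equivalently, the sample size needed to reach a small risk $\delta$ is obtained by applying the exponential $p-1$ times to a number of order $\delta^{-2-1/s}\log(1/\delta)$. Nothing is assumed about the dynamics. Unit roots, repeated or resonant explosive roots, and coefficients admitting no factorization (4) are all allowed.

The estimator is built in three stages.

1. The integer parts of the observations determine a set of admissible coefficients, namely those whose residuals are mostly bounded.
2. Among $p$ time horizons, each exponentially longer than the previous one, a dimension count selects one at which the admissible coefficients produce few essentially different residual sequences.
3. At that horizon a minimum distance estimator is applied to the conditional law of the fractional parts.

The last stage uses the coding device of Besag (1974) and the estimator of Yatracos (1985). It identifies the coefficients by finite differences, as in the proof of the Darmois–Skitovich theorem (Kagan et al. 1973).

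That argument fails for Gaussian laws, as does the identification of noncausal autoregressions (Breidt et al. 1991). We do not claim the upper bound over the whole ball under (G). The next section gives matching Gaussian bounds locally.

## 5 Estimation of the explosive factors

Near a vector of type $m$, the factors can be removed one at a time. Put $N_0=n$ and $N_i=\lfloor\kappa\log N_{i-1}\rfloor$, with $\kappa>0$ small. Start from $\hat Y^{(0)}=X$. For $i=1,\dots,m$, let $\hat\lambda_i$ minimize
$$\max_{N_{i-1}/2\le k\le N_{i-1}}\left|\frac{\hat Y_k^{(i-1)}}{\hat Y_{k-1}^{(i-1)}}-\lambda(\theta_k)\right|\quad\text{over }\|\lambda-\rho_i\|_s\le1, \tag{6}$$
with $\hat\lambda_i=\rho_i$ if a denominator vanishes. Then set $\hat Y^{(i)}=L_{\hat\lambda_i}\hat Y^{(i-1)}$. If $m<p$, the function $g$ is estimated by weighted local polynomial regression on the first $N_m$ values of $\hat Y^{(m)}$. Multiplying the estimated factors gives an estimator of $a$, which attains the upper bounds below.

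**Theorem 2.** *Assume (D). Let $a^\circ$ be of type $m$, and let $\varepsilon>0$ be small enough.*

*(i) Let $m<p$. Under (G),*
$$\mathcal R_n(\mathcal B(\varepsilon))\asymp\psi\big(\log^{(m)}n\big).$$
*The lower bound also holds under (F).*

*(ii) Let $m=p$, and suppose that $\inf_{q\ge1} q\operatorname{dist}(q\omega,\mathbb Z)>0$. For every innovation satisfying (U),*
$$\mathcal R_n(\mathcal B(\varepsilon))\asymp\big(\log^{(p-1)}n\big)^{-s}.$$

**Remarks**

1) For $p=1$, part (ii) gives the rate $n^{-s}$ of interpolation from noiseless data. As with an integer period, explosion then helps and the dependence of the innovation is harmless. For $p\ge2$, the rate near an explosive $a^\circ$ is slower than any power of $n$.

2) The loss is not caused by the uniform norm. In case (i), even the number $\int_{\mathbb T}a_1$ cannot be estimated faster than $(\log^{(m)}n)^{-1/2}$. This is shown with the lower bounds in the Appendix.

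## Conclusion

Under (D) and (F), the coefficients of a PAR($p$) model with irrational period can be estimated uniformly over a Hölder ball without any stability condition. The price is exactly $p-1$ logarithms in the sample size, however large the regularity $s$ is. The estimator of Theorem 1 uses $\omega$, $s$, $R$ and the innovation law, and is not designed for computation. Adaptation to these quantities, analytic coefficients and the global Gaussian problem are left open.

## Appendix

### Proof of Proposition 1

1) Let $\tau\lambda=\lambda(\cdot-\omega)$. This is an isometry for $\|\cdot\|_s$. For $g$ of order $p-1$, with the conventions $g_0=-1$ and $g_p=0$, the relation $L_a=L_gL_\lambda$ reads
$$a_j=g_j-g_{j-1}\,\tau^{j-1}\lambda,\qquad1\le j\le p.$$
This is a continuous polynomial map between Hölder spaces. Take $\lambda=\rho_1$, and $g$ constant with roots $\rho_2,\dots,\rho_p$. The differential at this point is
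$$\dot a_j=\dot g_j-\rho_1\dot g_{j-1}-g_{j-1}\tau^{j-1}\dot\lambda .$$
After multiplication by $\rho_1^{1-j}$ and summation, the terms in $\dot g$ cancel:
$$\sum_{j=1}^p\rho_1^{1-j}\dot a_j=\prod_{i=2}^p\Big(1-\frac{\rho_i}{\rho_1}\tau\Big)\dot\lambda .$$
Each factor is invertible, because $|\rho_i|<|\rho_1|$. This equation determines $\dot\lambda$, and the first $p-1$ equations then determine $\dot g$. The differential is thus an isomorphism. Applying the inverse function theorem successively to $\rho_1,\dots,\rho_m$ gives (4).

2) Choose numbers with
$$\max\big(1,\max_{j>i}|\rho_j|\big)<\mu'<\mu_i<\nu_i<\nu'<|\rho_i|.$$
The series $Y^{(i)}$ is an autoregression driven by $u$. Its companion matrices are uniformly close to a constant matrix of spectral radius less than $\mu'$. For small $\varepsilon$ they are all bounded by $\mu'$ in a suitable operator norm, and $|\lambda_i|\ge\nu'$. Hence $\mathrm E|Y_k^{(i)}|\le C\mu'^k$, and Markov's inequality bounds the first term of (5).

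Let $\gamma_j$ be the coefficient of $u_1$ in $Y_j^{(i)}$, so that $|\gamma_j|\le C\mu'^j$. Let $\Lambda_j=\prod_{l=2}^j\lambda_i(\theta_l)$. The coefficient of $u_1$ in $Y_k^{(i-1)}$ is $\Lambda_k\sum_{j\le k}\gamma_j/\Lambda_j$.

The series $\sum_j\gamma_j/\Lambda_j$ converges uniformly in $a$, and its terms are continuous in $a$. At $a^\circ$ its sum is $\prod_{l>i}(1-\rho_l/\rho_i)^{-1}\ne0$. For small $\varepsilon$ and large $k$, the coefficient of $u_1$ therefore has modulus at least $c\nu'^k$. Conditioning on $(u_j)_{j\ge2}$ bounds the second term of (5) by $C(\nu_i/\nu')^k$. $\square$

### Proof of Theorem 1

The ball $\mathcal H(R)$ contains a neighbourhood of a vector of type $p-1$. The lower bound thus follows from Theorem 2(i), whose proof does not use Theorem 1. For the upper bound we begin with a standard interpolation fact.

**Lemma 1.** *Let $\|b\|_s\le C_0$, and let $I$ be an arc of length $h\le1/2$. Suppose that $|b|\le\delta$ at $\ell+1$ points of $I$ whose mutual distances are at least $c_0h$. Then*
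$$\sup_I|b^{(i)}|\le Ch^{-i}(\delta+h^s),\qquad0\le i\le\ell .$$
*Such points exist if $h=h(N)$, $N$ is large, and $|b(\theta_k)|\le\delta$ for at least a third of the $k\le N$ with $\theta_k\in I$.*

**Proof.** The Taylor polynomial of degree $\ell$ of $b$, taken at a point of $I$, is $O(\delta+h^s)$ at the given points. Lagrange's formula bounds its derivatives on $I$. The $i$-th derivative of the remainder is $O(h^{s-i})$.

For the last assertion, cut $I$ into $J=12(\ell+1)$ equal arcs. By (2), each receives at most a fraction $2/J$ of the visits to $I$. So at least $2(\ell+1)$ of them contain a point where $|b|\le\delta$. Keep every second one. $\square$

**1) Horizons and admissible functions.** With $A$ from (3), fix $\kappa>0$ such that $\kappa p(A+1)<\alpha/(4s+2)$. Put
$$n_p=n,\qquad n_{r-1}=\lfloor\kappa\log n_r\rfloor,\qquad h_r=h(n_r),\qquad\sigma_r=e^{-(A+1)n_r}.$$
Then $n_1\asymp\log^{(p-1)}n$, and
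$$h_r^{\alpha/2}\le\sigma_{r-1}^p\le h_1^s\qquad(2\le r\le p). \tag{7}$$
We must construct an estimator with risk $O(h_1^s)$.

Let $\mathcal I_r$ be a partition of $\mathbb T$ into arcs of length $h_r$. For $I\in\mathcal I_r$, put
$$T(I)=\{k:\ p<k\le n_r-2p,\ \theta_k\in I\}.$$
By (2), $|T(I)|\sim n_rh_r$ uniformly in $I$. Since $h_r\to0$, distinct elements of $T(I)$ differ by more than $3p$.

Let $\bar X_k=\lfloor X_k\rfloor$ for $k\le n$, and let $\eta_0=1/(4p+10)$. Call $k$ *good* for $a'\in\mathcal H(R)$ if
$$\max_{0\le j\le2p}|(L_{a'}\bar X)_{k+j}|\le K .$$
Let $\mathcal C$ be the set of $a'\in\mathcal H(R)$ such that, for every $r$ and every $I\in\mathcal I_r$, at most $\eta_0|T(I)|$ elements of $T(I)$ fail to be good for $a'$.

For the true function $a$ we have $|(L_a\bar X)_k-u_k|\le1+R\sqrt p$. Choose $K$ so that
$$\mathrm P\Big[\max_{0\le j\le2p}|u_{k+j}|>K-1-R\sqrt p\Big]\le\eta_0/2 .$$
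These events are independent as $k$ ranges over $T(I)$. By Hoeffding's inequality, a union bound and (3), with probability at least $1-C/n_1$,
$$a\in\mathcal C\quad\text{and}\quad\max_{k\le n_r}|\bar X_k|\le e^{An_r}\quad(1\le r\le p). \tag{8}$$

The estimator is $0$ if $\mathcal C$ is empty, and is constructed below otherwise. The vector $\bar X$ takes countably many values, so choices depending only on $\bar X$ are measurable. In all the estimates we condition on a value of $\bar X$ satisfying (8).

**2) Selection of a horizon.** Fix $a^0\in\mathcal C$, and let $\Phi(\theta)$ be its companion matrix. Put $M_0=\mathrm{Id}$ and $M_j(\theta)=\Phi(\theta+(j-1)\omega)\cdots\Phi(\theta)$. Let $\mathcal W$ be the set of functions
$$\beta(\theta)=M_j(\theta)^{\top}(a'-a'')(\theta+j\omega),\qquad a',a''\in\mathcal C,\quad0\le j\le2p .$$
They are uniformly bounded and uniformly $\alpha$-Hölder.

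Let $k$ be good for $a^0$, and let $x$ be any sequence with integer parts $\bar X$. Iterating the recursion for $a^0$ gives $|\mathbf x_{k+j}-M_j(\theta_k)\bar{\mathbf X}_k|\le C$ for $j\le2p$. For the function $\beta$ associated with $(a',a'',j)$, it follows that
$$\big|(L_{a''}x)_{k+j}-(L_{a'}x)_{k+j}-\beta(\theta_k)\cdot\bar{\mathbf X}_k\big|\le C|(a'-a'')(\theta_{k+j})|. \tag{9}$$

Say that $\mathcal W$ is *$r$-thin at $\theta$* if some $r$-dimensional subspace of $\mathbb R^p$ lies within distance $\sigma_r$ of every $\beta(\theta)$, $\beta\in\mathcal W$. This always holds for $r=p$.

Fix $I_1\in\mathcal I_1$. We construct the estimator on this arc. Given $I_r\in\mathcal I_r$, stop if $\mathcal W$ is $r$-thin at every point of $I_r$. Otherwise choose a point of $I_r$ where it is not, and let $I_{r+1}\in\mathcal I_{r+1}$ contain that point. The procedure ends with some $r\le p$ and an arc $I=I_r$ such that:

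- $\mathcal W$ is $r$-thin at every point of $I$;
- if $r\ge2$, there is $t\in I$, within distance $ph_1$ of every point of $I_1$, at which $\mathcal W$ is not $(r-1)$-thin.

Write $h=h_r$ and $T=T(I)$. For $k\in T$, let $\Pi_k$ be the orthogonal projection onto a subspace witnessing $r$-thinness at $\theta_k$. By thinness and (8),
$$|\beta(\theta_k)-\Pi_k\beta(\theta_k)|\le\sigma_r\quad(\beta\in\mathcal W),\qquad\sigma_r|\bar{\mathbf X}_k|\le h^s. \tag{10}$$
Define the weight $w_k=(1+|\Pi_k\bar{\mathbf X}_k|)^{-1}$ if $k$ is good for $a^0$, and $w_k=0$ otherwise. All these objects depend only on $\bar X$.

**3) Conditional laws.** Given $\bar X$, the sample has a density proportional to $\exp\big(-\sum_kV((L_ax)_k)\big)$ on a unit cube. Each term of the sum involves at most $p+1$ consecutive coordinates.

Put $Z_k=(X_k,\dots,X_{k+p})$ for $k\in T$. Let $\mathcal F$ be generated by $\bar X$ and by the observations outside these blocks. Note that $\mathbf X_k$ is $\mathcal F$-measurable for $k\in T$.

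Given $\mathcal F$, the blocks $Z_k$ are independent. Under a parameter $a'$, the block $Z_k$ has density
$$f_k^{a'}(z)\propto\exp\Big(-\sum_{j=0}^{2p}V\big((L_{a'}x)_{k+j}\big)\Big)$$
on a unit cube $Q_k$, where $x$ is the sample with $Z_k$ replaced by $z$. Since $V$ is Lipschitz, $c\le f_k^{a'}\le C$ on $Q_k$. We write $d_{TV}$ for the total variation distance.

**Lemma 2.** *Let $k\in T$ and $a',a''\in\mathcal C$.*

*(a) If $|a'-a''|\le C_0h^s$ at $\theta_k,\dots,\theta_{k+2p}$, then $w_k\,d_{TV}(f_k^{a'},f_k^{a''})\le Ch^s$.*

*(b) If $k$ is good for both $a'$ and $a''$, then $d_{TV}(f_k^{a'},f_k^{a''})\ge c\,|(a'-a'')(\theta_k)\cdot\mathbf X_k|$.*

**Proof.** (a) We may suppose $w_k>0$. The functions $\beta$ in (9) satisfy $|\beta(\theta_k)|\le Ch^s$. By (10),
$$|\beta(\theta_k)\cdot\bar{\mathbf X}_k|\le Ch^s|\Pi_k\bar{\mathbf X}_k|+h^s\le Ch^s/w_k .$$
By (9), the two unnormalized log-densities differ by at most $\delta=Ch^s/w_k$. The ratio of the densities is then at least $e^{-2\delta}$, so their distance is at most $2\delta$.

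(b) Put $\delta=(a'-a'')(\theta_k)\cdot\mathbf X_k$, so that $(L_{a''}x)_k=(L_{a'}x)_k+\delta$. Since $k$ is good for both functions, $\delta$ and $(L_{a'}x)_k$ are bounded by a constant on $Q_k$.

Consider three directions in $\mathbb R^{p+1}$. The first is $\zeta=(1,0,\dots,0)$. The second is defined by
$$\zeta'_0=1,\qquad\zeta'_j=\sum_{i=1}^ja'_i(\theta_{k+j})\zeta'_{j-i}\quad(1\le j\le p).$$
The third, $\zeta''$, is defined in the same way from $a''$. They act on the residuals as follows:

- adding any of the three to $z$ increases both residuals at time $k$ by one;
- adding $\zeta'$ leaves $(L_{a'}x)_{k+j}$ unchanged for $1\le j\le p$;
- adding $\zeta''$ leaves $(L_{a''}x)_{k+j}$ unchanged for $1\le j\le p$;
- adding $\zeta$ leaves both residuals at time $k+j$ unchanged for $j>p$.

Choose $d=d(p,R)>0$ such that $d\zeta$, $d\zeta'$ and $d\zeta''$ have norm at most $1/12$. Apply the three corresponding difference operators to $H=\log(f_k^{a'}/f_k^{a''})$. The normalizing constants and all the terms with $j\ge1$ disappear. What remains is $\Gamma(v+\delta)-\Gamma(v)$, where $v=(L_{a'}x)_k$ and
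$$\Gamma(v)=V(v+3d)-3V(v+2d)+3V(v+d)-V(v).$$
Integrate over the cube of side $1/2$ concentric with $Q_k$. As the densities are bounded below, for some $|y|\le C$ we get
$$\int_y^{y+1/2}|\Gamma(v+\delta)-\Gamma(v)|\,dv\le C\int_{Q_k}|H|\le C\,d_{TV}(f_k^{a'},f_k^{a''}).$$
The left side equals $|\delta|\,J(y,\delta)$, where
$$J(y,\delta)=\int_y^{y+1/2}\Big|\int_0^1\Gamma'(v+\xi\delta)\,d\xi\Big|\,dv .$$
The function $J$ is continuous and $(y,\delta)$ stays in a fixed compact set. It suffices to show that $J$ never vanishes.

Suppose that $J(y,\delta)=0$. By analyticity, $\Gamma$ is $\delta$-periodic if $\delta\ne0$, and constant if $\delta=0$. In both cases it has a period $P\ne0$. The bounded function $W=V(\cdot+P)-V$ then has zero third difference of step $d$. Along each progression $v+d\mathbb Z$ it is a bounded polynomial, so $W$ is $d$-periodic.

Consequently $j\mapsto\int_0^dV(v+jP)\,dv$ is affine on $\mathbb Z$. But $V$ tends to $+\infty$ at both ends of the line, because it is Lipschitz and $e^{-V}$ is integrable. This is a contradiction. $\square$

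**4) The estimator.** For $a',a''\in\mathcal C$, put
$$\Delta(a',a'')=\frac1{|T|}\sum_{k\in T}w_k\,d_{TV}(f_k^{a'},f_k^{a''}).$$
Classify the elements of $\mathcal C$ by their derivatives of orders $0,\dots,\ell$ at the midpoints of the arcs $I+j\omega$, $0\le j\le2p$, rounded to precision $h^s$. Let $\mathcal N$ contain one element of each nonempty class. This set depends only on $\bar X$, and $|\mathcal N|\le h^{-C}$. By Taylor's formula and Lemma 2(a), the representative $a^*$ of $a$ satisfies $\Delta(a,a^*)\le Ch^s$.

For $a',a''\in\mathcal N$, let $S_k=\{f_k^{a'}>f_k^{a''}\}$. For $\tilde a\in\mathcal C$, put
$$\Psi(\tilde a)=\max_{a',a''\in\mathcal N}\Big|\frac1{|T|}\sum_{k\in T}w_k\Big(\mathbf 1_{S_k}(Z_k)-\int_{S_k}f_k^{\tilde a}\Big)\Big| .$$
Let $\hat a$ minimize $\Psi$ over $\mathcal N$. *The estimator on $I_1$ is the restriction of $\hat a$ to $I_1$.*

Apply Hoeffding's inequality given $\mathcal F$, with a union bound over $\mathcal N^2$. With probability at least $1-n_r^{-2}$,
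$$\Psi(a)\le C\sqrt{(\log n_r)/|T|}\le Ch^s .$$
Using the sets $S_k$ of the pair $(\hat a,a^*)$, we have
$$\Delta(\hat a,a^*)\le\Psi(\hat a)+\Psi(a^*)\le2\Psi(a^*)\le2\Psi(a)+2\Delta(a,a^*).$$
Hence, on the same event,
$$\Delta(\hat a,a)\le Ch^s. \tag{11}$$

**5) From conditional laws to coefficients.** Condition now on $\bar X$ and on the observations outside the vectors $\mathbf X_k$, $k\in T$. As in part 3, these vectors are conditionally independent, with bounded densities on unit cubes. So there is $c_0>0$ such that, for each fixed $v\in\mathbb R^p$, the event $|v\cdot\mathbf X_k|<c_0|v|$ has conditional probability at most $\eta_0/2$.

By Hoeffding's inequality, outside an event of probability at most $|\mathcal N|e^{-c|T|}\le n_r^{-2}$, every $a'\in\mathcal N$ satisfies
$$|(a'-a)(\theta_k)\cdot\mathbf X_k|\ge c_0|(a'-a)(\theta_k)| \tag{12}$$
for all but at most $\eta_0|T|$ indices $k\in T$.

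Work on the event where (11) and this property both hold. Put $b=\hat a-a$ and $b_k=b(\theta_k)$. Remove from $T$ the indices that are not good for one of $a^0,a,\hat a$, and those violating (12) for $a'=\hat a$. By (11), Lemma 2(b) and Markov's inequality, after removing at most $\eta_0|T|$ further indices we have
$$w_k|b_k\cdot\mathbf X_k|\le Ch^s,\qquad w_k|b_k|\le Ch^s. \tag{13}$$
At most $5\eta_0|T|$ indices have been removed in all.

**6) The case $r=1$.** Here $b\in\mathcal W$. Since $\Pi_k$ has rank one, $|\Pi_kb_k|\,|\Pi_k\bar{\mathbf X}_k|=|\Pi_kb_k\cdot\bar{\mathbf X}_k|$. Using (10) twice,
$$|b_k|\,|\Pi_k\bar{\mathbf X}_k|\le|b_k\cdot\bar{\mathbf X}_k|+2h^s\le|b_k\cdot\mathbf X_k|+\sqrt p\,|b_k|+2h^s .$$
For the remaining indices, (13) now gives
$$|b_k|=w_k|b_k|\big(1+|\Pi_k\bar{\mathbf X}_k|\big)\le Ch^s .$$
By Lemma 1, $\sup_{I_1}|b|\le Ch_1^s$.

**7) The case $r\ge2$.** Since $\mathcal W$ is not $(r-1)$-thin at $t$, we can choose $\beta^1,\dots,\beta^r\in\mathcal W$ so that each $\beta^i(t)$ is at distance more than $\sigma_{r-1}$ from the span of the preceding ones. Let $B(\theta)$ be the $r\times p$ matrix with rows $\beta^i(\theta)$.

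The singular values of $B(t)$ are bounded, and their product exceeds $\sigma_{r-1}^r$. By (7), the smallest is at least $ch^{\alpha/2}$. Moreover
$$\|B(\theta_k)\Pi_k-B(t)\|\le C(h^\alpha+\sigma_r)=o(h^{\alpha/2}).$$
Thus $B(\theta_k)\Pi_k$ has rank $r$, its kernel is that of $\Pi_k$, and
$$|B(\theta_k)\Pi_k\bar{\mathbf X}_k|\ge ch^{\alpha/2}|\Pi_k\bar{\mathbf X}_k| . \tag{14}$$

Remove also the indices that are not good for one of the at most $2p$ elements of $\mathcal C$ defining the $\beta^i$. At least half of $T$ remains, because $(2p+5)\eta_0=1/2$.

For the remaining indices, (9) with $x=\bar X$ gives $|B(\theta_k)\bar{\mathbf X}_k|\le C$. By (10), the left side of (14) is bounded too. Hence $1/w_k\le Ch^{-\alpha/2}$, and (13) yields $|b_k|\le Ch^{s-\alpha/2}$. Lemma 1 and (7) then give
$$|b^{(i)}(t)|\le Ch^{s-i-\alpha/2}\le Ch^{\alpha/2}\le Ch_1^s,\qquad0\le i\le\ell .$$
Every point of $I_1$ is within distance $ph_1$ of $t$. Taylor's formula at $t$ shows again that $\sup_{I_1}|b|\le Ch_1^s$.

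**8) End of the proof.** There are at most $n_1$ arcs in $\mathcal I_1$. Given (8), the argument fails for each of them with probability at most $2n_1^{-2}$. The uniform error is therefore $O(h_1^s)$ outside an event of probability $C/n_1$, and it never exceeds $2R$. The risk is $O(h_1^s)=O(\psi(\log^{(p-1)}n))$. $\square$

### Proof of Theorem 2

**Lower bounds.** Put $m'=\min(m,p-1)$, and write $L_a=L_gL_{\lambda_{m'}}\cdots L_{\lambda_1}$. When $m=p$, this means $g=\lambda_p$ and $g^\circ=\rho_p$. In this part, $N_0=n$ and $N_i=\lceil\kappa'\log N_{i-1}\rceil$, with $\kappa'$ large. Put $N=N_{m'}\asymp\log^{(m')}n$.

Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $0\le\chi\le\chi(0)=1$. For $i\le m'$, draw
$$\lambda_i(\theta)=\rho_i+\delta_i\sum_{k=1}^{N_{i-1}}\xi_{ik}\,\chi\big(N_{i-1}^2(\theta-\theta_k)\big),\qquad\delta_i=N_{i-1}^{-2s-1},$$
where the $\xi_{ik}$ are independent, uniform on $[-1,1]$, and independent of $u$.

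By (D), the bumps have disjoint supports. So $\lambda_i(\theta_k)=\rho_i+\delta_i\xi_{ik}$ for $k\le N_{i-1}$, and $\|\lambda_i-\rho_i\|_s\le C/N_{i-1}$. For $g$ in a small fixed neighbourhood of $g^\circ$, the resulting function $a$ lies in $\mathcal B(\varepsilon)$.

**Lemma 3.** *Let $Q_i^g$ be the law of $(Y_k^{(i)})_{k\le N_i}$, averaged over the $\xi$'s. There is a Markov kernel $\mathsf K$, not depending on $g$, such that $\sup_gd_{TV}(Q_0^g,Q_{m'}^g\mathsf K)\to0$.*

**Proof.** Let $\mathsf K_i$ send $(y_k)_{k\le N_i}$ to the random sequence
$$z_0=0,\qquad z_k=(\rho_i+\delta_i\xi_{ik})z_{k-1}+y_k\mathbf 1_{\{k\le N_i\}},\quad k\le N_{i-1}.$$
The series $Y^{(i)}$ is independent of $(\xi_{ik})_k$. Given $Y^{(i)}=y$, the series $Y^{(i-1)}$ obeys the same recursion without the indicator. Couple the two recursions so that they agree up to time $N_i$. By (5), with probability at least $1-Ce^{-cN_i}$,
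$$|z_{N_i}|\ge\nu_i^{N_i}\quad\text{and}\quad|y_k|\le\mu_i^k\ \text{ for all }k>N_i .$$
Since $|\rho_i|-\delta_i>\nu_i$, on this event $|z_k|\ge\nu_i^k$ for all $k\ge N_i$.

Suppose that the two sequences agree at time $k-1\ge N_i$. Their next values are uniform on two intervals of length $2\delta_i|z_{k-1}|$, shifted from each other by $y_k$. Use a maximal coupling at every step. The probability that the sequences ever separate is then at most
$$Ce^{-cN_i}+\sum_{k>N_i}\frac{\mu_i^k}{2\delta_i\nu_i^{k-1}}\le Ce^{-cN_i}+CN_{i-1}^{2s+1}(\mu_i/\nu_i)^{N_i}.$$
This tends to zero if $\kappa'$ is large enough. Hence $d_{TV}(Q_{i-1}^g,Q_i^g\mathsf K_i)\to0$ uniformly in $g$. Markov kernels contract total variation, so $\mathsf K=\mathsf K_{m'}\cdots\mathsf K_1$ has the required property. $\square$

By Lemma 3, a test about $g$ based on $X_1,\dots,X_n$ can be reproduced, up to $o(1)$ in its error probabilities, from $N$ observations of the series $Y$ solving $L_gY=u$. Moreover
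$$a_1=g_1+\sum_{i\le m'}\lambda_i=g_1+\sum_{i\le m'}\rho_i+o(N^{-s})$$
uniformly. An estimator of $a$ therefore provides an estimator of $g_1$ with the same accuracy, up to $o(N^{-s})$. Let $\gamma>0$ be small.

*Case (i).* Under (F) or (G), the Kullback divergence between the innovation law and its translate by $v$ is at most $Cv^2$. This is clear under (G). Under (F), put $Z=V(u_1+v)-V(u_1)$, so that $|Z|\le C|v|$ and $\mathrm Ee^{-Z}=1$. The divergence is $\mathrm EZ=\mathrm E(e^{-Z}-1+Z)$. The second expression gives the bound for $|v|\le1$, and the first gives it for $|v|>1$.

Let $h=h(N)$ and $\mathbf e=(1,0,\dots,0)$. Consider the hypotheses
$$g^j(\theta)=g^\circ+\gamma h^s\chi\big((\theta-jh)/h\big)\mathbf e,\qquad1\le j\le1/h .$$
They are $\gamma h^s$-separated. They are also uniformly stable, so that $\mathrm E|\mathbf Y_k|^2\le C$. By the chain rule and (2),
$$\mathrm{KL}\big(Q_m^{g^j},Q_m^{g^\circ}\big)\le C\gamma^2h^{2s}Nh\le C\gamma^2\log N .$$
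By Fano's inequality (Tsybakov 2009, Section 2.7), every test between these laws has average error at least
$$1-\frac{C\gamma^2\log N+\log2}{\log(1/h)}\ge\frac12 .$$
The risk is therefore at least $ch^s\asymp\psi(\log^{(m)}n)$.

For Remark 2 of Section 5, use instead the two hypotheses $g^\circ$ and $g^\circ+\gamma N^{-1/2}\mathbf e$. Their divergence is at most $C\gamma^2$, and Pinsker's inequality gives the claim.

*Case (ii).* Some open arc of length $1/N$ contains none of $\theta_1,\dots,\theta_N$. Let $t$ be its midpoint. The functions $g^\circ$ and $g^\circ+\gamma N^{-s}\chi(N(\cdot-t))$ give the same law to $Y_1,\dots,Y_N$. Hence the risk is at least $cN^{-s}$.

**Upper bounds.** Return to the horizons $N_i$ of Section 5. Each $Y^{(i)}$ is an autoregression with bounded coefficients, so it satisfies (3), with a common $A$. Take $\kappa(A+1)<s/2$.

1) Let $d_N$ be the largest gap left in $\mathbb T$ by the points $\theta_k$, $N/2\le k\le N$. By (2), $1/N\le d_N\le N^{-1/2}$.

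Under the assumption of (ii), $d_N\le C/N$. Indeed, $\omega$ then has a convergent with denominator $q\in[cN,N/2]$, and any $q$ consecutive points $\theta_k$ lie within $1/q$ of the $q$ points of a regular grid.

We prove by induction that, with probability at least $1-Ce^{-cN_i}$,
$$\max_{k\le N_i}|\hat Y_k^{(i)}-Y_k^{(i)}|\le e^{-N_i}. \tag{15}$$
This is trivial for $i=0$. Assume it for $i-1$, and put $N=N_{i-1}$. By (5), with probability at least $1-Ce^{-cN}$, every ratio in (6) differs from $\lambda_i(\theta_k)$ by at most
$$\frac{\mu_i^k+C}{\nu_i^{k-1}-1}\le Ce^{-cN}.$$
Then $|\hat\lambda_i-\lambda_i|\le Ce^{-cN}$ at these phases. Lemma 1, applied on arcs of length $4(\ell+1)d_N$, gives on the same event
$$\|\hat\lambda_i-\lambda_i\|_\infty\le Cd_N^s. \tag{16}$$
By (3), outside a further event of probability $Ce^{-N_i}$, the left side of (15) is at most
$$Ce^{-N}+CN^{-s/2}e^{AN_i}\le e^{-N_i}.$$
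This completes the induction.

The components of $a$ are polynomials in translates of the factors, and the estimated factors are bounded. When $m=p$, (16) thus gives a risk $O(N_{p-1}^{-s})$. This proves (ii).

2) Let $m<p$ and assume (G). Put $Y=Y^{(m)}$, $N=N_m$ and $h=h(N)$, and partition $\mathbb T$ into arcs of length $h$. For one such arc $I=[t,t+h)$, let $T=\{p<k\le N:\theta_k\in I\}$ and
$$\pi_k=\big(((\theta_k-t)/h)^i\big)_{0\le i\le\ell},\qquad\varphi_k=\mathbf Y_k\otimes\pi_k,\qquad v_k=(1+|\mathbf Y_k|^2)^{-1}.$$
Consider first the regression of $Y_k$ on $\varphi_k$, $k\in T$, with weights $v_k$. Its Gram matrix is $\mathsf H=|T|^{-1}\sum_kv_k\varphi_k\varphi_k^\top$.

By (D), successive elements of $T$ differ by at least $ch^{-1/2}$. In each $\mathbf Y_k$, delete the contribution of the innovations strictly before the previous element of $T$. By stability, this changes $\mathbf Y_k$ by $O(\exp(-ch^{-1/2}))$ in mean. The modified vectors are independent, centered and Gaussian, with covariances between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$.

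The summands of $\mathsf H$ are bounded Lipschitz functions of $\mathbf Y_k$. By (2), $|T|^{-1}\sum_k\pi_k\pi_k^\top$ tends, uniformly in $I$, to the positive definite Hilbert matrix. Hoeffding's inequality now gives $\mathsf H\ge c\,\mathrm{Id}$ with probability at least $1-N^{-2}$.

The Taylor remainder of $g$ contributes $O(h^s)$ to the normal equations, because $v_k|\varphi_k||\mathbf Y_k|\le C$. The noise contributes $|T|^{-1}\sum_kv_k\varphi_ku_k$. Its multipliers are bounded and predictable, so the Gaussian martingale inequality bounds it by $C\sqrt{(\log N)/|T|}\le Ch^s$, with probability at least $1-N^{-2}$. The fitted polynomial is thus within $Ch^s$ of $g$ on $I$.

Finally, $\max_{k\le N}|Y_k|\le N$ with probability at least $1-N^{-2}$. On this event and (15), replacing $Y$ by $\hat Y^{(m)}$ changes the normal equations by $O(Ne^{-N})$, so the same bound holds for the computable fit.

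Project its values onto the unit ball around $g^\circ$, and use $g^\circ$ when the Gram matrix is singular. A union bound over the arcs gives $\mathrm E\|\hat g-g\|_\infty\le C\psi(N)$. The errors (16) are of smaller order, and (i) follows. $\square$
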